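\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}

\DeclareMathOperator{\var}{VaR}
\DeclareMathOperator{\es}{ES}
\DeclareMathOperator{\covar}{CoVaR}
\DeclareMathOperator{\coes}{CoES}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\sm}{\preceq_{\mathrm{sm}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

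\title{On dependence consistency with several institutions:
a characterization of CoVaR and the limits of joint stress scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which measures of the risk of a loss $Y$, given the losses
$X=(X_1,\dots,X_d)$ of several institutions, are dependence consistent, that
is, non-decreasing in the supermodular order of $(X,Y)$. We consider monetary
measures of bounded losses that reduce to a stand-alone measure when $Y$ is
independent of $X$, have convex level sets for each fixed law of $X$ (the usual
necessary condition for backtesting), and satisfy two standard regularity
conditions. In every dimension, the dependence consistent ones are exactly the
shortfall risks built from the single excess events $X_i\ge\var_\alpha(X_i)$.
They depend only on the laws of the pairs $(X_i,Y)$, and those that extend
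Value-at-Risk are $\covar$ under a fixed mixture of single excesses. The same
mixtures are the only stress scenarios that make Expected Shortfall consistent,
even if the scenario may adapt to the law of $X$. On copulas with a positive
continuous density, a consistent finite weighted average of Conditional Expected
Shortfalls at a common level cannot use a joint event. Single excesses are also
the only non-trivial events that make $\covar$ monotone in all correlations, at
all levels, in Gaussian models and in $t$ models with finite mean. Finally, an
additive and continuous risk contribution that is non-decreasing in the
concordance between an institution and the rest of the system must be a
covariance rule.
\end{abstract}

\section{Introduction}

Systemic risk measures of the $\covar$ type evaluate the loss $Y$ of an
institution, or of the whole system, under a stress scenario for another loss
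$X$. Adrian and Brunnermeier \cite{AB} condition on $X=\var_\alpha(X)$, and
Girardi and Erg\"un \cite{GE} on $X\ge\var_\alpha(X)$. Mainik and Schaanning
\cite{MS} proposed a test for choosing between such definitions: a measure
should not fall when dependence rises and the margins stay the same. They showed
that the second definition passes this test and the first fails it. Their
concluding section raises three further questions. Which functionals are
dependence consistent? Can weighted sums of Conditional Expected Shortfalls
($\coes$) be extended from single to joint excesses? How should risk
contributions be derived from stress events for the system?

Later work has mostly given sufficient conditions for ordering particular
measures; see \cite{SBS,DLZ} for two variables and \cite{ACDP} for multivariate
shortfall risk. Several joint scenarios have been introduced. Multi-$\covar$
\cite{Cao} conditions on the distress of all institutions $X_1,\dots,X_d$,
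Vulnerability-$\covar$ \cite{WSO} on the distress of at least one, and
System-$\covar$ \cite{BCP,WSO} on the distress of their sum. Comparison results
for the first two impose special conditions on the copulas \cite{OSS,PWZ,WLPZ}.
In the Archimedean families examined numerically in \cite{WSO}, Multi-$\covar$
is not monotone in the dependence parameter, whereas Vulnerability-$\covar$ is.
Assa and Liu \cite{AL} characterize large classes of measures containing
$\covar$ and $\coes$, with axioms that do not involve a dependence order.

We give conditions that are necessary as well as sufficient. A measure
$\rho(Y|X_1,\dots,X_d)$ is called dependence consistent if it is non-decreasing
in the supermodular order of the whole vector. Our main result,
Theorem~\ref{thm:main}, concerns monetary measures of bounded losses with two
properties shared by $\covar$ and its joint versions. The first is neutrality:
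if $Y$ is independent of $X$, then the dependence within $X$ is irrelevant. The
second is convexity of level sets for each fixed law of $X$. Under the Fatou
property and a condition that excludes the essential supremum, such a measure is
dependence consistent if and only if it is a shortfall risk built from the
events $X_i\ge\var_\alpha(X_i)$. No stress event appears in the axioms, so the
conditioning recommended in \cite{MS} comes out as a conclusion. The theorem is
also an impossibility result. A measure satisfying these axioms depends only on
the laws of the pairs $(X_i,Y)$, and therefore cannot register how joint
distress affects $Y$.

Four further theorems do not assume convex level sets. For any non-degenerate
monotone risk measure, the only consistent stress scenarios are fixed mixtures
of single excesses (Theorem~\ref{thm:scenario}). For finite weighted averages of
$\coes$ at a common level, no model-dependent choice of weights makes a joint
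event admissible on copulas with a positive continuous density
(Theorem~\ref{thm:coes}). Additive and continuous risk contributions that are
consistent with the dependence between an institution and the rest of the system
are covariance rules (Theorem~\ref{thm:contrib}). Lastly, monotonicity of
$\covar$ at all levels and in all correlations already forces a single excess
event, or no conditioning, within the Gaussian family or one $t$ family with
finite mean (Theorem~\ref{thm:gauss}).

The main proof borrows two known tools. One is the separation argument of Weber
\cite{Weber} for univariate risk measures; see also \cite{DBBZ}, and \cite{KP}
for a related characterization of $\var$. The other is the conditionally
comonotonic bound from the theory of factor models \cite{BRVW,AR}. Separation
yields one affine functional for each law of $X$, with no evident relation
between them. The new step is Lemma~\ref{lem:core}, which shows that they form a
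single functional of the pairs. It needs no continuity in the law of $X$.

Section~\ref{sec:basics} introduces the models, scenarios and axioms.
Section~\ref{sec:general} proves the general characterizations.
Section~\ref{sec:examples} treats Gaussian and $t$ models, positively dependent
models, and measures that give up one of the axioms.
Section~\ref{sec:conclusions} discusses the consequences.

\section{Basic definitions and properties}\label{sec:basics}

Let $X=(X_1,\dots,X_d)$, $d\ge1$, and $Y$ be losses, with gains counted as
negative. The distribution functions $F_i$ of the $X_i$ are continuous and
fixed, so all objects below may depend on them in any way. Put $U_i=F_i(X_i)$.
A \emph{model} is the law $\mu$ of $(U,Y)$, where $Y$ is bounded. Copulas are
viewed as probability measures on $(0,1)^d$. The independence copula is $\Pi$
and the comonotonicity copula is $M$.

We write $\Mcal$ for the set of all models and $\Mcal_C$ for those with
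$U\sim C$. For finite $T\subset\R$, the sets $\Mcal(T)$ and $\Mcal_C(T)$ consist
of the corresponding models with $Y\in T$. All these sets are convex. In the
model $C\otimes F$, the loss $Y\sim F$ is independent of $X$. The value of a
functional $\rho:\Mcal\to\R$ is written as $\rho(\mu)$ or $\rho(Y|X)$.

\begin{definition}
We write $\mu\sm\mu'$ if $\int f\dd\mu\le\int f\dd\mu'$ for every bounded
continuous supermodular function $f$. A functional $\rho$ is \emph{dependence
consistent} if $\mu\sm\mu'$ implies $\rho(\mu)\le\rho(\mu')$. It is
\emph{pairwise} if it depends only on the laws of $(U_1,Y),\dots,(U_d,Y)$.
\end{definition}

\begin{remark}\label{rem:order}
\begin{enumerate}[(a)]
\item
The order $\sm$ is preserved under mixtures. It implies the \emph{concordance
order}, in which all upper and lower orthant probabilities increase. The two
orders coincide for $d=1$; see \cite[Sections 3.8 and 3.9]{MSt}. For $d\ge2$ our
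definition thus asks no more than monotonicity in the concordance order.
\item
Let $\mu^\uparrow$ be the model with the same pair laws as $\mu$ in which
$U_1,\dots,U_d$ are comonotonic given $Y$. It is determined by the pair laws. A
comonotonic vector is supermodularly largest among vectors with the same margins
\cite{Tchen}. Applying this conditionally on $Y$, as in \cite{BRVW,AR}, gives
\begin{equation}\label{eq:up}
\mu\sm\mu^\uparrow,\qquad (C\otimes F)^\uparrow=M\otimes F .
\end{equation}
\item
A copula is \emph{regular} if it has a positive continuous density on $(0,1)^d$.
A \emph{transfer} is a signed measure with density
$\tau=\partial_i\partial_j\psi$, where $i\ne j$ and
$0\le\psi\in C_c^\infty((0,1)^d)$. Its one-dimensional margins vanish, and
$\int f\tau\dd u\ge0$ for continuous supermodular $f$. If $C$ is regular, then
$C+\eps\tau$ is a copula for small $|\eps|$. A locally integrable function $w$
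satisfies $\int w\tau\dd u=0$ for all transfers if and only if it is
\emph{additive}, that is, almost everywhere a sum of functions of one
coordinate.
\end{enumerate}
\end{remark}

The single excess events are indexed by
$\Ical=\{0\}\cup(\{1,\dots,d\}\times(0,1))$. Put
\[
e_0(u)=1,\qquad e_{(i,\alpha)}(u)=\frac{1\{u_i>\alpha\}}{1-\alpha},
\]
and let $\P_s$ and $\E_s$ refer to the probability with density $e_s(U)$. Thus
$\P_0=\P$, and $\P_{(i,\alpha)}$ is conditioning on $X_i\ge\var_\alpha(X_i)$.
The measures $\covar_{\alpha,\beta}(Y|X_i)$ and $\coes_{\alpha,\beta}(Y|X_i)$
are the lower quantile $\var_\beta(Y)$ and the Expected Shortfall $\es_\beta(Y)$
under $\P_{(i,\alpha)}$. Throughout, $\beta\in(0,1)$.

\begin{definition}
A \emph{scenario rule} assigns to each copula $C$ a probability density
$w_C\in L^1(C)$. The \emph{stressed probability} $Q$ has density $w_C(U)$ with
respect to $\P$. A scenario is an \emph{event} if $w_C=1_B/C(B)$ for some set
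$B$. It is an \emph{excess mixture} if it equals
$w_\lambda=\int e_s\,\lambda(\mathrm{d}s)$ for a probability measure $\lambda$
on $\Ical$. In that case $Q$ is denoted by $Q_\lambda$.
\end{definition}

\begin{remark}\label{rem:mix}
\begin{enumerate}[(a)]
\item
The map $C\mapsto w_C$ is arbitrary. Scenario rules cover Multi-,
Vulnerability- and System-$\covar$, and any adjustment of their thresholds to
the law of $X$. If an event is null for some copulas, the rule may be completed
there in any way.
\item
The excess mixtures are exactly the probability densities $c+\sum_iv_i(u_i)$
with non-decreasing $v_i$. Indeed, non-negativity forces $v_i(0+)>-\infty$, and
for left-continuous $v_i$ we take
\[
\lambda\{0\}=c+\sum_iv_i(0+),\qquad
\lambda(\{i\}\times\mathrm{d}\alpha)=(1-\alpha)\dd v_i(\alpha).
\]
These formulas also show that the Lebesgue class of $w_\lambda$ determines
$\lambda$.
\item
An additive function with at most two values depends on at most one coordinate,
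because a sum of two independent non-degenerate variables has at least three
support points. Hence, for a regular copula, $w_\lambda$ is an event only if
$\lambda$ is a point mass.
\end{enumerate}
\end{remark}

\begin{definition}
We consider the following properties of $\rho:\Mcal\to\R$.
\begin{enumerate}[({A}1)]
\item
\emph{Monetary measure:} $\rho(Y|X)\le\rho(Y'|X)$ if $Y\le Y'$, and
$\rho(Y+c|X)=\rho(Y|X)+c$ for $c\in\R$.
\item
\emph{Neutrality:} $\rho(C\otimes F)=\rho_0(F)$ does not depend on $C$.
\item
\emph{Convex level sets:} $\{\mu\in\Mcal_C:\rho(\mu)=r\}$ is convex for all $C$
and $r$.
\item
\emph{Fatou property:} $\rho(Y|X)\le\liminf_n\rho(Y_n|X)$ if the $Y_n$ are
uniformly bounded and $Y_n\to Y$ almost surely.
\item
\emph{Non-degeneracy:} there is $a\in\R$ such that, for every $b\in\R$, some
$p\in(0,1)$ satisfies $\rho_0((1-p)\delta_a+p\delta_b)\le0$.
\end{enumerate}
\end{definition}

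\begin{remark}
\begin{enumerate}[(a)]
\item
Neutrality says that the analogue $\rho-\rho_0$ of $\Delta\covar$ vanishes when
$Y$ is independent of $X$. It holds whenever a fixed risk measure is applied to
the stressed law of $Y$.
\item
Convex level sets are the usual necessary condition for a strictly consistent
score or a strict identification function \cite{Gneiting}. In (A3) they are
required only for a fixed law of $X$. A backtest may therefore use any feature
of that law, as backtests of $\covar$ use $\var_\alpha(X)$ \cite{FH}.
\item
Condition (A5) is taken from \cite{Weber} and excludes the essential supremum.
The stressed $\var_\beta$ satisfies (A1)--(A5) under every scenario rule.
\end{enumerate}
\end{remark}

\section{General results}\label{sec:general}

The first lemma links the sets $\Mcal_C$ for different copulas. We write
$\ell(F)=\int\ell\dd F$.

\begin{lemma}\label{lem:core}
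Let $T\subset\R$ be finite and let $L:\Mcal(T)\to\R$ satisfy the following.
\begin{enumerate}[(i)]
\item $L$ is affine on each $\Mcal_C(T)$.
\item $L(C\otimes F)=\ell(F)$ for all $C$ and $F$, where $\ell:T\to\R$ takes
both a positive and a negative value.
\item There are no $\mu\sm\mu'$ with $L(\mu)>0>L(\mu')$.
\end{enumerate}
Then $L$ is affine on $\Mcal(T)$, dependence consistent and pairwise.
\end{lemma}

\begin{proof}
By (ii), for every $x\in\R$ there are $\eps\in(0,1)$ and a law $F$ on $T$ with
\begin{equation}\label{eq:centre}
\eps x+(1-\eps)\ell(F)=0 .
\end{equation}
There is also a law $G$ with support $T$ and $\ell(G)=0$. Fix
$0<\gamma<\min_yG\{y\}$. Then $\gamma\mu\le C\otimes G$ for every
$\mu\in\Mcal_C(T)$, and $\gamma F\le G$ for every law $F$ on $T$.

\emph{Step 1.} We show that, for all copulas $C,D$, all $\mu\in\Mcal_C(T)$, all
laws $F$ on $T$ and $t\in(0,1)$,
\begin{equation}\label{eq:replace}
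L\bigl(t\mu+(1-t)D\otimes F\bigr)=tL(\mu)+(1-t)\ell(F).
\end{equation}
Fix $C$ and $t$, and denote the left-hand side by $\Lambda_D(z)$, where
$z=(\mu,F)$. The model inside $L$ always has the copula $tC+(1-t)D$, so
$\Lambda_D$ is affine in $z$. At the points $z_F=(C\otimes F,F)$ it equals
$\ell(F)$, whatever $D$ is.

Suppose that $\Lambda_D(z)>\Lambda_M(z)$. Apply \eqref{eq:centre} to a number
$x$ strictly between these values and put $z'=\eps z+(1-\eps)z_F$. Then
$\Lambda_D(z')>0>\Lambda_M(z')$, which contradicts (iii) and \eqref{eq:up}.
Hence the affine function $\Lambda_M-\Lambda_D$ is non-negative. It vanishes at
$z_G$, and for every $z$ we can write $z_G=\gamma z+(1-\gamma)z''$ with $z''$ in
its domain. So it vanishes everywhere. Therefore
$\Lambda_D=\Lambda_M=\Lambda_C$, and (i) gives \eqref{eq:replace}.

\emph{Step 2.} Let $\mu\in\Mcal_C(T)$, $\nu\in\Mcal_D(T)$ and
$C'=tC+(1-t)D$. In the identity
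\[
\tfrac12[t\mu+(1-t)\nu]+\tfrac12[C'\otimes G]
=\tfrac12[t\mu+(1-t)D\otimes G]+\tfrac12[(1-t)\nu+tC\otimes G]
\]
all four bracketed models lie in $\Mcal_{C'}(T)$. By (i) and \eqref{eq:replace},
$L(t\mu+(1-t)\nu)=tL(\mu)+(1-t)L(\nu)$. Thus $L$ is affine. If $\mu\sm\mu'$ and
$L(\mu)>L(\mu')$, then mixing both models with the same $C\otimes F$, chosen by
\eqref{eq:centre}, contradicts (iii). Thus $L$ is dependence consistent.

\emph{Step 3.} Given $\mu\in\Mcal_C(T)$, write
$C\otimes G=\gamma\mu+(1-\gamma)\nu$ and put
$\eta=\gamma\mu^\uparrow+(1-\gamma)\nu$. The model $\eta$ has the same pair laws
as $C\otimes G$. By \eqref{eq:up},
\[
C\otimes G\sm\eta\sm\eta^\uparrow=M\otimes G .
\]
Since $L$ vanishes at both ends, $L(\eta)=L(C\otimes G)$. By Step 2 this means
that $L(\mu)=L(\mu^\uparrow)$, so $L$ is pairwise.
\end{proof}

\begin{lemma}\label{lem:scenario}
Given a scenario rule, suppose that $\mu\mapsto Q(Y=1)$ is affine, dependence
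consistent and pairwise on $\Mcal(\{0,1\})$. Then there is a unique $\lambda$
such that $w_C=w_\lambda$ $C$-almost everywhere for every copula $C$.
\end{lemma}

\begin{proof}
The functional $N(\mu)=Q(Y=1)-\E Y$ is affine and pairwise, and it vanishes on
product models. For $U\sim\Pi$ put $v_i(u)=\E[w_\Pi(U)|U_i=u]-1$, so that
$\int_0^1v_i=0$.

Take any $\mu\in\Mcal(\{0,1\})$, and let $m=\E Y$ and
$h_i(u)=\E[Y|U_i=u]-m$. Let $\mu_i\in\Mcal_\Pi(\{0,1\})$ be given by
$\P(Y=1|U)=(1+h_i(U_i))/2$. Then $N(\mu_i)=\frac12\int h_iv_i$. If $F$ is the
Bernoulli law with mean $(d-m)/(2d-1)$, the models
\[
\frac1d\sum_i\mu_i\qquad\text{and}\qquad
\frac1{2d}\,\mu+\Bigl(1-\frac1{2d}\Bigr)\Pi\otimes F
\]
both satisfy $\P(Y=1|U_i)=\frac12+h_i(U_i)/(2d)$ for all $i$. They have the same
value of $N$, whence $N(\mu)=\sum_i\int h_iv_i=\E[Y\sum_iv_i(U_i)]$. Taking for
$Y$ the indicators of events in $U$ gives $w_C=1+\sum_iv_i(u_i)$ for every $C$.

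Now let $J$ and $J'$ be disjoint intervals of equal length, with $J$ on the
left, and define $\mu_i$ as above with $h_i=1_{J'}-1_J$. For supermodular $f$,
the difference $f(u,1)-f(u,0)$ is non-decreasing in $u_i$. So $\mu_i$ dominates
the product model with the same copula and margins, and
$\int_{J'}v_i\ge\int_Jv_i$. By Lebesgue's differentiation theorem, $v_i$ has a
non-decreasing version. Remark~\ref{rem:mix}(b) completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For $d\ge1$ and $\rho:\Mcal\to\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\rho$ satisfies (A1)--(A5) and is dependence consistent.
\item $\rho$ satisfies (A1)--(A5) and is non-decreasing in the concordance
order.
\item There are a probability measure $\lambda$ on $\Ical$ and non-decreasing
left-continuous functions $\ell_s:\R\to\R$, $s\in\Ical$, such that
\begin{equation}\label{eq:rep}
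\rho(Y|X)=\inf\Bigl\{r\in\R:
\int_\Ical\E_s[\ell_s(Y-r)]\,\lambda(\mathrm{d}s)\le0\Bigr\}.
\end{equation}
Here $s\mapsto\ell_s(y)$ is $\lambda$-integrable for every $y$, and
$\ell(y)=\int\ell_s(y)\,\lambda(\mathrm{d}s)$ takes both a positive and a
negative value.
\end{enumerate}
Neither $\lambda$ nor the $\ell_s$ depend on the copula of $X$. In particular,
$\rho$ is pairwise.
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(b). Put $L(Y)=\int\E_s[\ell_s(Y)]\,\lambda(\mathrm{d}s)$. The
function $r\mapsto L(Y-r)$ is non-increasing and right-continuous, and it takes
both signs. Hence $\rho$ is finite, and $\rho(Y|X)\le r$ if and only if
$L(Y-r)\le0$. Now $L$ is monotone in $Y$, is affine in the model, and equals
$\ell(F)$ at $C\otimes F$. This gives (A1)--(A3) and (A5). Each $\ell_s$ is
lower semicontinuous, so Fatou's lemma gives (A4). Finally,
$\P_{(i,\alpha)}(Y>y)=\P(U_i>\alpha,Y>y)/(1-\alpha)$ is non-decreasing in the
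concordance order, as observed in \cite[Theorem 3.4]{MS}. The same then holds
for $L(Y-r)$ and for $\rho$.

(b)$\Rightarrow$(a) follows from Remark~\ref{rem:order}(a).

(a)$\Rightarrow$(c). \emph{Step 1: separation for a fixed copula.}
Let $\mu,\nu\in\Mcal_C$ and $c=\rho(\nu)-\rho(\mu)\ge0$. Shifting the loss up by
$c$ in $\mu$, or down by $c$ in $\nu$, puts the two models in one level set. By
(A1) and (A3), the value of any mixture of $\mu$ and $\nu$ therefore lies in
$[\rho(\mu),\rho(\nu)]$. So $\{\rho\le0\}$ and $\{\rho>0\}$ are convex in
$\Mcal_C$.

Take $a$ from (A5), $b>a$ with $\rho_0(\delta_b)>0$, and a finite set
$T\supset\{a,b\}$. The functions $p_y=\P(Y=y|U)$, $y\in T\setminus\{a\}$,
identify $\Mcal_C(T)$ with a convex subset of the Banach space
$L^\infty(C)^{T\setminus\{a\}}$. Let $\Acal=\{\mu\in\Mcal_C(T):\rho(\mu)\le0\}$.
If $\sum_yp_y\le p$, then $Y$ is dominated by a variable that is independent of
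$U$ and has the law $(1-p)\delta_a+p\delta_{\max T}$. By (A1) and (A5), $\Acal$
thus has an interior point $\nu$.

The Hahn--Banach theorem gives an affine $L$ with $L\le0$ on $\Acal$, $L\ge0$ on
$\Mcal_C(T)\setminus\Acal$, and $L(\nu)<0$. If $L(\mu)\le0$, then $L$ is
negative at $(1-t)\mu+t\nu$ for $t\in(0,1)$, so these models lie in $\Acal$.
They can be realized with a common $U$ by changing $Y$ on decreasing events of
probability $t$. Letting $t\downarrow0$ in (A4) gives $\mu\in\Acal$. Hence
\begin{equation}\label{eq:sign}
\rho(\mu)\le0\iff L(\mu)\le0 .
\end{equation}
In particular $L(C\otimes\delta_b)>0$, and then (A5) forces
$L(C\otimes\delta_a)<0$. We normalize this value to $-1$.

An affine function that equals $-1$ at a given point and is positive somewhere
is determined by the set $\{L\le0\}$. Its positive values are read off from the
zero crossings on segments starting at the given point, and its other values
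from segments ending at a point with positive value. Therefore the functions $L$
for different $T$ agree, and they define $L$ on all models with finitely many
values of $Y$. By (A2), the same argument shows that $L(C\otimes F)=\ell(F)$ for
one function $\ell:\R\to\R$.

\emph{Step 2: properties of $L$.} By \eqref{eq:sign}, Lemma~\ref{lem:core}
applies. So $L$ is affine, dependence consistent and pairwise.

Given $x\in\R$, choose $\eps$ and $F$ as in \eqref{eq:centre}. On an independent
event of probability $1-\eps$, replace $Y$ by an independent variable with law
$F$, and call the result $\widetilde Y$. Then $L(Y)\le x$ if and only if
$\rho(\widetilde Y|X)\le0$. The map $Y\mapsto\widetilde Y$ preserves order and
almost sure convergence. By (A1) and (A4), $L$ is therefore non-decreasing in
$Y$, and $Y_n\uparrow Y$ implies $L(Y_n)\uparrow L(Y)$ for finitely valued
losses. In particular, $\ell$ is non-decreasing and left-continuous.

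\emph{Step 3: losses with two values.} Let $y<y'$. On $\Mcal_C(\{y,y'\})$,
regard $L-\ell(y)$ as a function of $p=\P(Y=y'|U)$. It is affine, monotone and
continuous from below, and it vanishes at $p=0$. Hence it equals
$\int pz_C\dd C$ for some $z_C\ge0$ with integral $\ell(y')-\ell(y)$. If this
integral is positive, the normalized $z_C$ form a scenario rule to which
Lemma~\ref{lem:scenario} applies. In either case there is a unique measure
$\lambda^{y,y'}$ on $\Ical$, of mass $\ell(y')-\ell(y)$, such that
\[
L(\mu)=\ell(y)+\int\P_s(Y=y')\,\lambda^{y,y'}(\mathrm{d}s),
\qquad\mu\in\Mcal(\{y,y'\}).
\]

\emph{Step 4: general losses.} Let $\mu\in\Mcal_C(\{y_0,\dots,y_k\})$ with
$y_0<\dots<y_k$. Let $\mu_j$ be the law of $(U,(Y\vee y_{j-1})\wedge y_j)$.
Checking each value of $Y$ shows that
$\mu+\sum_{j=1}^{k-1}C\otimes\delta_{y_j}=\sum_{j=1}^k\mu_j$. Since $L$ is
affine,
\begin{equation}\label{eq:layers}
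L(\mu)=\ell(y_0)+\sum_{j=1}^k\int\P_s(Y\ge y_j)\,
\lambda^{y_{j-1},y_j}(\mathrm{d}s).
\end{equation}
For $k=2$ and $\P(Y=y_1)=0$, uniqueness in Step 3 gives
$\lambda^{y_0,y_2}=\lambda^{y_0,y_1}+\lambda^{y_1,y_2}$. Choose a probability
measure $\lambda$ that dominates all $\lambda^{-n,n}$, and hence all
$\lambda^{y,y'}$. With $\lambda^{y',y}=-\lambda^{y,y'}$ and $\lambda^{0,0}=0$,
put
\[
\ell_s(y)=\ell(0)+\frac{\mathrm{d}\lambda^{0,y}}{\mathrm{d}\lambda}(s).
\]
As a map from $y$ to $L^1(\lambda)$, this is non-decreasing and left-continuous,
because its increments have norm $\ell(y')-\ell(y)$. Left limits along the
rationals give a jointly measurable version in which every $\ell_s$ is
non-decreasing and left-continuous. Now \eqref{eq:layers} reads
$L(\mu)=\int\E_s[\ell_s(Y)]\,\lambda(\mathrm{d}s)$.

For bounded $Y$ take finitely valued $Y_n\uparrow Y$. By (A1), (A4) and monotone
convergence, \eqref{eq:sign} extends to $Y$. Applying it to $Y-r$ gives
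\eqref{eq:rep}.
\end{proof}

$\covar$ was designed as a dependence adjusted version of $\var$. Under our
axioms, all such adjustments can be listed, and so can all coherent measures.

\begin{corollary}\label{cor:covar}
Let $\rho$ satisfy (A1)--(A5) and be dependence consistent.
\begin{enumerate}[(a)]
\item
$\rho_0=\var_\beta$ if and only if $\rho(Y|X)$ is $\var_\beta(Y)$ under a fixed
excess mixture.
\item
$\rho$ is coherent in $Y$ if and only if
\[
\rho(Y|X)=\inf\bigl\{r:\gamma\,\E_{Q_{\lambda_+}}(Y-r)_+
\le\E_{Q_{\lambda_-}}(Y-r)_-\bigr\}
\]
for some $\gamma\ge1$ and excess mixtures with
$\gamma w_{\lambda_+}\ge w_{\lambda_-}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a). Suppose that $\rho_0=\var_\beta$. By the uniqueness in Step 1, $\ell$
is a positive multiple of $1\{y>0\}-(1-\beta)$. So almost every $\ell_s$ is
constant apart from a jump $j(s)$ at zero. Then \eqref{eq:rep} is $\var_\beta$
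under the excess mixture with mixing measure proportional to
$j(s)\lambda(\mathrm{d}s)$. The converse is immediate.

Part (b). If $\rho$ is coherent, so is the shortfall risk $\rho_0$. A coherent
shortfall risk is an expectile \cite[Section 3]{Weber}, that is,
$\ell(y)=\gamma y_+-y_-$ up to a positive factor, with $\gamma\ge1$. For $c>0$,
the functionals $L(cY)$ and $cL(Y)$ are non-positive on the same set and agree
on product models. By uniqueness they are equal. Hence
$\lambda^{0,y}=y\lambda^{0,1}$ and $\lambda^{-y,0}=y\lambda^{-1,0}$ for $y>0$,
which gives the formula.

Suppose that $\gamma w_{\lambda_+}<w_{\lambda_-}$ on a set $B$ of positive
Lebesgue measure. Let $U\sim\Pi$, and let $Y$ be $1_B(U)$ times an independent
fair sign. Then $\rho(Y|X)$ and $\rho(-Y|X)$ are both negative, contrary to
subadditivity. So the stated inequality holds almost everywhere, and by
left-continuity everywhere. Conversely, it makes $L$ sublinear in $Y$, so that
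$\{Y:\rho(Y|X)\le0\}$ is a convex cone.
\end{proof}

Expected Shortfall does not have convex level sets. For measures based on a
stress scenario, this assumption can be dropped.

\begin{theorem}\label{thm:scenario}
Let $\Rcal$ be a functional of compactly supported laws that is non-decreasing
in the usual stochastic order. Suppose that
$g(p)=\Rcal((1-p)\delta_y+p\delta_{y'})$ is not constant on $(0,1)$ for some
$y<y'$. For a scenario rule, let $\rho(Y|X)$ be $\Rcal$ applied to the stressed
law of $Y$. Then $\rho$ is dependence consistent if and only if there is one
$\lambda$ with $w_C=w_\lambda$ for all $C$. If, in addition, the scenarios are
events, then $\lambda$ is a point mass.
\end{theorem}

\begin{proof}
The law of $Y$ under $Q_\lambda$ increases stochastically with the concordance
order, which proves sufficiency. For necessity, choose $0<p_1<p_2<1$ with
$g(p_1)<g(p_2)$, and put $q=\sup\{p:g(p)\le g(p_1)\}$. Then $0<q<1$, and
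$p>q>p'$ implies $g(p)>g(p')$. So $L(\mu)=Q(Y=y')-q$ satisfies the assumptions
of Lemma~\ref{lem:core} on $\Mcal(\{y,y'\})$. Apply Lemma~\ref{lem:scenario},
and for the last statement use Remark~\ref{rem:mix}(c) with $C=\Pi$.
\end{proof}

The assumption on $\Rcal$ holds for $\var_\beta$, $\es_\beta$, the mean,
expectiles and entropic risk. We turn to the weighted sums suggested in
\cite[Section 5]{MS}. Here the effects of different joint events might cancel,
since $1_{A\cap B}+1_{A\cup B}=1_A+1_B$. The next theorem rules this out on
regular copulas.

\begin{theorem}\label{thm:coes}
Fix $\beta$. For each copula $C$ let finitely many scenarios $w_{C,k}$ be given,
with stressed probabilities $Q_k$ and weights $c_{C,k}>0$ summing to one.
Suppose that
\[
\rho(Y|X)=\sum_kc_{C,k}\es_\beta^{Q_k}(Y)
\]
is dependence consistent.
\begin{enumerate}[(a)]
\item There is one $\lambda$ such that $\sum_kc_{C,k}w_{C,k}=w_\lambda$ for all
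$C$.
\item If $C$ is regular, then every $w_{C,k}$ is an excess mixture.
\item If all scenarios are events, then $\lambda$ has finite support, and for
every regular $C$
\[
\rho(Y|X)=\lambda\{0\}\es_\beta(Y)
+\sum_{i,\alpha}\lambda\{(i,\alpha)\}\coes_{\alpha,\beta}(Y|X_i).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=1-\beta$ and omit the index $C$. On $\Mcal(\{0,1\})$,
\begin{equation}\label{eq:binary}
\rho(\mu)=\sum_kc_k\min\{1,Q_k(Y=1)/q\}.
\end{equation}

Part (a). The map $\mu\mapsto q\mu+(1-q)C\otimes\delta_0$, where $C$ is the
copula of $X$ in $\mu$, preserves $\sm$. The value of $\rho$ at the image is
$\sum_kc_kQ_k(Y=1)$, computed in $\mu$. This quantity minus $1/2$ therefore
satisfies the assumptions of Lemma~\ref{lem:core}, and Lemma~\ref{lem:scenario}
gives the claim.

Part (b). Let $F$ be the Bernoulli law with mean $q$, and let $\tau$ be a
transfer. For small $\eps$ of either sign put
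\[
\mu=C\otimes F+\eps\,\tau\otimes(\delta_1-\delta_0),\qquad
D=C-\frac{|\eps|}{\min(q,1-q)}\,\tau .
\]
Then $\mu\in\Mcal_C$, $D$ is a copula, and $\mu-D\otimes F$ is the product of
$\tau$ with a non-negative measure. So $D\otimes F\sm\mu$ and
$\rho(\mu)\ge\rho(D\otimes F)=1$. By \eqref{eq:binary}, this requires
$Q_k(Y=1)=q+\eps\int w_k\tau\dd u\ge q$ for every $k$. As both signs of $\eps$
are allowed, every $w_k$ is additive.

Next merge equal scenarios, and let $w_1$ be an extreme point of the convex hull
of the $w_k$. By separation, and after adding a constant, there is a bounded $h$
with $\int hw_1\dd C<0<\int hw_k\dd C$ for all $k\ne1$. For small $\eps>0$ let
$\mu\in\Mcal_C(\{0,1\})$ have $\P(Y=1|U)=q+\eps h(U)$. For
$0\le\psi\in C_c^\infty((0,1)^d)$ and small $\eta>0$, the model
\[
\mu'=\mu-\eta\,(\partial_i\psi\dd u)\otimes(\delta_1-\delta_0)
\]
lies in $\Mcal_C$ and satisfies $\mu\sm\mu'$. In both models the minimum in
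\eqref{eq:binary} is below one for $k=1$ only. Hence
\[
0\le\rho(\mu')-\rho(\mu)=-\frac{\eta c_1}{q}\int w_1\partial_i\psi\dd u .
\]
So all extreme points are non-decreasing, and therefore all $w_k$ are.
Remark~\ref{rem:mix}(b) applies.

Part (c). By Part (b) and Remark~\ref{rem:mix}(c), $w_k=e_{s_k}$ for some
$s_k\in\Ical$. By Part (a) and uniqueness of the mixing measure,
$\sum_kc_k\delta_{s_k}=\lambda$.
\end{proof}

The last result of this section concerns risk contributions. Let $Y$ be the loss
of an institution, $Z$ the loss of the rest of the system, and $S=Y+Z$. An
\emph{additive contribution} is a real functional $K(Y|S)$ of the law of a
bounded pair $(Y,S)$ that, for fixed $S$, is additive in $Y$ and continuous
under uniformly bounded almost sure convergence of $Y$. Additivity means that
mergers and splits do not change the total charge. Examples are the Marginal
Expected Shortfall $\E[Y|S\ge\var_\alpha(S)]$ of \cite{APPR} and the weighted
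allocations of \cite{FZ}.

\begin{theorem}\label{thm:contrib}
For an additive contribution, $K(Y|Y+Z)$ is non-decreasing in the concordance
order of bounded pairs $(Y,Z)$ if and only if
\[
K(Y|S)=a(\E S)\,\E Y+b(\E S)\cov(Y,S)
\]
for some functions $a:\R\to\R$ and $b:\R\to[0,\infty)$.
\end{theorem}

\begin{proof}
Sufficiency holds because $\cov(Y,Z)$ increases with concordance while the
margins are fixed.

For necessity, let $S\sim F$ and let $V$ be an independent uniform variable.
Every law of $(Y,S)$ with $S\sim F$ is realized by a function $Y$ of $(S,V)$.
Additivity, continuity and the Radon--Nikodym theorem give
$K(Y|S)=\E[Yz(S,V)]$ with integrable $z$. Rotating $V$ modulo one does not
change the law of $(Y,S)$. Averaging over rotations gives
$K(Y|S)=\E[Yg_F(S)]$ with $g_F\in L^1(F)$.

Let $H$ be a compactly supported law with mean $m_H$. There are bounded and
identically distributed $W,W'$ with $m_H+W'-W\sim H$; this fact is used in a
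similar way in \cite{MMWW}. To see it, write $H$ as a mixture of laws with mean
$m_H$ and at most two atoms. For atoms $m_H-x<m_H+x'$, take $W$ uniform on
$[0,x+x')$ and $W'=W+x'$ modulo $x+x'$. For a single atom take $W=W'=0$.

Let $F=tG+(1-t)H$ with $t\in(0,1)$, and put
$\widetilde F=tG+(1-t)\delta_{m_H}$. Take a bounded measurable $h$ and $c\in\R$.
We compare two laws of $(Y,Z)$. With probability $t$, both are
$(h(S_0),S_0-h(S_0))$ with $S_0\sim G$. Otherwise they are
\[
(c+W,\;m_H-c-W)\qquad\text{and}\qquad(c+W',\;m_H-c-W),
\]
respectively. These two pairs have the same margins and the first is
countermonotonic, so the first law is less concordant than the second. The total
losses have the laws $\widetilde F$ and $F$. The difference of the contributions
is
\[
t\int h\,(g_F-g_{\widetilde F})\dd G
+(1-t)\,c\Bigl(\int g_F\dd H-g_{\widetilde F}(m_H)\Bigr)
\]
plus a term that involves neither $h$ nor $c$. As it is always non-negative,
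\begin{equation}\label{eq:g}
g_F=g_{\widetilde F}\quad G\text{-almost everywhere},\qquad
\int g_F\dd H=g_{\widetilde F}(m_H).
\end{equation}

Suppose that $F$ has mean $m$ and an atom at $x$. For $G=\delta_x$ and small
$t$, the law $\widetilde F$ depends only on $m$, $x$ and $t$. By the first
identity, $g_F(x)=g^m(x)$ depends only on $m$ and $x$. The second identity now
reads $\int g_F\dd H=g^m(m_H)$. Every two-point law $H$ is a component of some
$F$ with mean $m$, so $g^m$ is affine, say $g^m(x)=a(m)+b(m)(x-m)$. For
arbitrary $F$, the choice $H=F(\cdot|B)$ gives $\int_Bg_F\dd F=\int_Bg^m\dd F$
whenever $F(B)>0$. Hence $g_F=g^m$. Comparing $(Y,m-Y)$ with $(Y,m+Y)$ for a
fair sign $Y$ gives $b(m)\ge0$.
\end{proof}

\begin{remark}
A stress scenario for $S$ corresponds to $g_F\ge0$ with $\int g_F\dd F=1$ for
all $F$. This forces $a=1$ and $b=0$, so the only consistent contribution of
this kind is $\E Y$. In particular, the Marginal Expected Shortfall is not
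consistent in the sense of Theorem~\ref{thm:contrib}. This does not conflict
with \cite{MS}, where the ordering is imposed on $(Y,S)$ rather than on $(Y,Z)$.
A different impossibility theorem for allocations, without a dependence order,
is proved in \cite{GTW}.
\end{remark}

\section{Examples}\label{sec:examples}

Section~\ref{sec:general} requires consistency on all models. We first show that
the obstruction to joint events is present in much smaller classes. We then
examine the role of the axioms.

\subsection{Gaussian and $t$ distributions}

In this subsection $Y$ is unbounded. Let $(X,Y)=R\,(Z,Z_0)$, where $(Z,Z_0)$ is
normal with standard margins and a non-singular correlation matrix. Let $\Sigma$
be the correlation matrix of $Z$ and $r=\cov(Z,Z_0)\in\R^d$. The variable $R>0$
is independent of $(Z,Z_0)$ and has a fixed law with $\E R<\infty$. This covers
the Gaussian model and the $t(\nu)$ models with $\nu>1$.

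\begin{theorem}\label{thm:gauss}
For each non-singular correlation matrix $\Sigma$ let $B_\Sigma\subset\R^d$ be a
Borel set of positive Lebesgue measure. The following are equivalent.
\begin{enumerate}[(a)]
\item For every $\beta\in(0,1)$, $\var_\beta(Y|X\in B_\Sigma)$ is non-decreasing
in the entrywise order of $(\Sigma,r)$.
\item There are $i$ and $a\in[-\infty,\infty)$ such that
$B_\Sigma=\{x:x_i\ge a\}$ up to null sets for all $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Bivariate $\covar$ is non-decreasing in the correlation parameter of an
elliptical law \cite[Theorem 3.6]{MS}, so (b) implies (a). Assume (a). Put
$w_\Sigma=1_{B_\Sigma}/\P(X\in B_\Sigma)$, and let $\varphi_\Gamma$ denote the
centred normal density with covariance $\Gamma$.

\emph{Step 1: a convolution identity.} Let $\Sigma\le\Sigma'$ and let $r$ be
near zero. The stressed law of $Y$ is stochastically smaller at $(\Sigma,r)$
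than at $(\Sigma',r)$. Replacing $r$ by $-r$ reflects both laws at the origin.
So the opposite ordering holds too, and the laws coincide. The characteristic
function at $(\Sigma,r)$ is
\[
\E\bigl[e^{-t^2R^2/2}H_{\Sigma,R}(\im tRr)\bigr],\qquad
H_{\Sigma,\sigma}(z)=\int w_\Sigma(\sigma x)\varphi_\Sigma(x-z)\dd x .
\]
The function $H_{\Sigma,\sigma}$ is entire, and
$|H_{\Sigma,\sigma}(x+\im y)|\le\|w_\Sigma\|_\infty\exp(y^\top\Sigma^{-1}y/2)$.
The integrand of the expectation is thus uniformly bounded for complex $r$ near
zero, and we may differentiate at $r=0$. For every multi-index $k$ and all
$t\ne0$ we get
\[
\E\bigl[e^{-t^2R^2/2}R^{|k|}
\bigl(\partial^kH_{\Sigma,R}(0)-\partial^kH_{\Sigma',R}(0)\bigr)\bigr]=0 .
\]
The derivatives are bounded in $R$ by Cauchy's estimates. Uniqueness of Laplace
transforms gives $H_{\Sigma,R}=H_{\Sigma',R}$ almost surely. Hence
\begin{equation}\label{eq:heat}
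w_\Sigma*\varphi_{\sigma^2\Sigma}=w_{\Sigma'}*\varphi_{\sigma^2\Sigma'}
\end{equation}
for almost every $\sigma$ under the law of $R$. Any two non-singular correlation
matrices are joined by a finite chain of comparable ones, so this holds for
every pair $\Sigma,\Sigma'$.

\emph{Step 2: the event involves only one coordinate.} Let $w$ belong to the
identity matrix. For $i\ne j$, let $w_\pm$ belong to the matrices whose only
non-zero correlation is $\pm1/2$, between $i$ and $j$. Choose $\sigma$ for which
\eqref{eq:heat} links these three matrices, and put $\kappa=\sigma^2/2$. In the
sense of distributions, $\widehat w_\pm=e^{\pm\kappa\xi_i\xi_j}\widehat w$, and
so
\[
\widehat w=\frac{\widehat w_++\widehat w_-}{2\cosh(\kappa\xi_i\xi_j)} .
\]
The mixed difference $\Delta_hw$, with steps $h_1$ and $h_2$ in the coordinates
$i$ and $j$, is therefore obtained from the bounded function $(w_++w_-)/2$ by
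applying in these two coordinates the Fourier multiplier
\[
m_h(\xi,\zeta)=
\frac{(e^{\im h_1\xi}-1)(e^{\im h_2\zeta}-1)}{\cosh(\kappa\xi\zeta)} .
\]
Let $\|\cdot\|_A$ be the $L^1$ norm of the inverse Fourier transform. It is
submultiplicative, is invariant under scaling of the coordinates, and bounds the
norm of a multiplier on $L^\infty$. We claim that $\|m_h\|_A\to0$ as $h\to0$.

Choose $\chi,\widetilde\chi\in C_c^\infty(\R\setminus\{0\})$ with
$\widetilde\chi\chi=\chi$ and $\sum_{n\in\mathbb Z}\chi(2^{-n}\xi)=1$ for
$\xi\ne0$. Since $m_h$ vanishes on the axes, it is the sum over
$n,l\in\mathbb Z$ of the pieces $m_h(\xi,\zeta)\chi(2^{-n}\xi)\chi(2^{-l}\zeta)$.
After scaling, such a piece is
\[
(e^{\im2^nh_1\xi}-1)\chi(\xi)\cdot(e^{\im2^lh_2\zeta}-1)\chi(\zeta)\cdot
\frac{\widetilde\chi(\xi)\widetilde\chi(\zeta)}
{\cosh(2^{n+l}\kappa\xi\zeta)} .
\]
Each of the first two factors is the one-dimensional transform of a difference
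of two translates of a Schwartz function. The third factor has a fixed compact
support away from the axes, so its norm is at most a constant times its $C^2$
norm. Thus
\[
\|m_h\|_A\le\mathrm{const}\sum_{n,l\in\mathbb Z}
\min(1,2^n|h_1|)\min(1,2^l|h_2|)\min(1,4^{-n-l}).
\]
The series converges for $h_1=h_2=1$. It is geometric when $n$ and $l$ have the
same sign, and the part with $l\le0\le n$ is at most $\sum_{l\le0}2^l(|l|+2)$.
Dominated convergence proves the claim.

Hence $\|\Delta_hw\|_\infty\to0$. But $\Delta_hw$ takes values in
$\|w\|_\infty\mathbb Z$, so it vanishes almost everywhere for all small $h$.
Thus $\partial_i\partial_jw=0$ for all $i\ne j$. As in Remark~\ref{rem:mix}(c),
$w(x)=v(x_i)$ for one index $i$. The convolution of such a function with
$\varphi_{\sigma^2\Sigma}$ does not depend on $\Sigma$. Gaussian convolution is
injective on bounded functions, so \eqref{eq:heat} gives $w_\Sigma=w$ for all
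$\Sigma$.

\emph{Step 3: the event is an excess.} Let $r_i=\theta\in(0,1)$, and let all
other correlations vanish. By (a), $\E[v(X_i)1\{Y>b\}]$ is non-decreasing in
$\theta$ for each $b$. The standard bivariate normal density satisfies
$\partial_\theta=\partial_x\partial_y$ \cite{Plackett}. With
$\varphi=\varphi_1$ and $v_{\sigma,\theta}=v*\varphi_{\sigma^2(1-\theta^2)}$,
the derivative in $\theta$ is therefore
\[
\E\bigl[R\,\varphi(b/R)\,v_{R,\theta}'(\theta b)\bigr]\ge0 .
\]
Differentiation under the expectation is allowed because the integrand is
bounded by a multiple of $(1-\theta^2)^{-1/2}$. Put $x=\theta b$, multiply by
$0\le\psi\in C_c^1(\R)$, integrate by parts in $x$, and let $\theta\uparrow1$.
Since $\E R<\infty$, dominated convergence gives
\[
-\int v\,(\psi f)'\dd x\ge0,\qquad f(x)=\E[R\,\varphi(x/R)] .
\]
The function $f$ is positive and continuously differentiable, so $\psi f$ runs
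through all non-negative functions in $C_c^1(\R)$. Hence $v$ is non-decreasing.
As a multiple of an indicator, it has the form stated in (b).
\end{proof}

For a concrete case, take a Gaussian model with $d=2$, $r_1=r_2>0$, and
correlation $\theta$ between $X_1$ and $X_2$. System-$\covar$ is the bivariate
$\covar$ of $Y$ given $X_1+X_2$. The correlation of this pair is
$r_1\sqrt{2/(1+\theta)}$. So System-$\covar$ falls as the two institutions
become more correlated, at all levels $\alpha$ and $\beta$.

\subsection{Positively dependent models}

The preceding proof uses correlations of both signs. For scenario rules that
vary continuously with the copula, a failure occurs at every smooth copula where
the scenario is not additive, and with $Y$ increasing in $X$. The next result
applies to Multi-$\covar$ and Vulnerability-$\covar$ with $d\ge2$, for example
at every non-singular Gaussian, $t$ or Gumbel copula.

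\begin{proposition}\label{prop:local}
Let $C$ have a positive, continuously differentiable density $c$ on $(0,1)^d$.
Suppose that $w_C$ is not additive, and that $w_{C+\eps\tau}\to w_C$ in $L^1(C)$
as $\eps\downarrow0$ for every transfer $\tau$. Then for every $\beta$ there are
models $\mu\sm\mu'$ with $\mu\in\Mcal_C$, arbitrarily close in total variation,
such that $Y$ is stochastically increasing in $X$ in both, while the stressed
$\var_\beta$ and $\es_\beta$ are strictly smaller in $\mu'$.
\end{proposition}

\begin{proof}
Put $q=1-\beta$, and choose a transfer with $\int w_C\tau\dd u\ne0$. Choose
$y\in\{0,1\}$ such that $\gamma=(q-y)\int w_C\tau\dd u>0$. Let
$h(u)=N\sum_iu_i+N'$, where $N$ exceeds the absolute values of all first
derivatives of $\tau/c$, and $N'$ is chosen so that $\int hw_C\dd C=\gamma/2$.
For small $\eps>0$ let $\mu\in\Mcal_C(\{0,1\})$ have $\P(Y=1|U)=q+\eps h(U)$,
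and put $\mu'=\mu+\eps\,\tau\otimes\delta_y$. Then $\mu\sm\mu'$. In $\mu'$ we
have $\P(Y=1|U)=q+\eps h_\eps(U)$, where
\[
h_\eps=h+\frac{(y-q-\eps h)\tau}{c+\eps\tau}
\longrightarrow h+(y-q)\frac{\tau}{c}
\]
uniformly together with the first derivatives. Both conditional probabilities
are thus increasing in $U$ for small $\eps$. The stressed probability of $Y=1$
is $q+\eps\gamma/2$ in $\mu$ and $q-\eps\gamma/2+o(\eps)$ in $\mu'$. So
$\var_\beta$ falls from one to zero, and $\es_\beta$ falls below one.
\end{proof}

\subsection{Measures that give up one axiom}

Let $d=2$ and $B=\{U_1>\alpha,U_2>\alpha\}$. None of the following measures is
pairwise.
\begin{itemize}
\item
Vulnerability-$\covar$ satisfies (A1)--(A5), but it is not dependence
consistent.
\item
The measure $\inf\{r:\E[Y-r]+\E[1_B(Y-r)_+]\le0\}$ is coherent and satisfies
(A3) and (A4). It is dependence consistent because
$\E[1_B(Y-r)_+]=\int_r^\infty\P(B,Y>y)\dd y$. It is not neutral: for
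non-constant $Y$ independent of $X$, it increases strictly with $\P(B)$.
\item
The measure
\[
\max\bigl(\var_\beta(Y),\;
\inf\{y:\P(B,Y>y)\le(1-\alpha)(1-\beta)\}\bigr)
\]
is dependence consistent and satisfies all axioms except (A3). Neutrality
follows from $\P(B)\le1-\alpha$. To see that it is not pairwise, let
$\alpha=\beta=1/2$, let $Y$ be Bernoulli with mean $1/2$, and let
$\P(U_i>1/2|Y=1)=0.6$. The value is one if $U_1,U_2$ are comonotonic given $Y$,
and zero if they are independent given $Y$.
\end{itemize}
Thus dependence consistency, neutrality and convex level sets are each needed
for the last statement of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conclusions}

Mainik and Schaanning preferred the event $X\ge\var_\alpha(X)$ to one
competitor. The results above compare it with all stress scenarios, for any
number of institutions. Fixed mixtures of single excesses are the only scenarios
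that make $\var$ or $\es$ dependence consistent. Among measures satisfying
(A1)--(A5), dependence consistency leads to these events even when no scenario
is postulated.

For regulation this means a choice. Under the monetary and regularity
conditions, a measure that reacts to joint distress beyond the pair laws must
give up dependence consistency, neutrality, or the level set property that
underlies direct backtesting. Adapting thresholds or scenario weights to the
model does not remove the conflict in the classes studied here. For additive and
continuous risk contributions, consistency with the dependence between an
institution and the rest of the system leaves only covariance rules.

The results on joint scenarios compare models in which the dependence within $X$
may rise as well. They do not exclude monotonicity for a fixed law of $X$, or
along particular one-parameter families such as those in \cite{WSO}. We have
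also not classified all dependence consistent measures that lack neutrality or
convex level sets. The last two examples show that both classes contain measures
which do register joint distress.

\end{document}
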